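# Abstract Interpretation with Infinitesimals, Section by Section

Claude

*Autonomous unpublished manuscript*

### Elementary Proofs of Soundness and Termination

**Abstract.** Kido, Chaudhuri and Hasuo extended abstract interpretation to programs with an infinitesimal constant. Their two main theorems give soundness for $*$-continuous semantics, and finite termination for monotone internal functions iterated from a standard element with a uniform widening. We prove both directly from the definition of an ultrapower, without a formal language or the transfer principle. The termination proof looks at finitely many iterates in a single coordinate. It never looks inside the iterated function, which must be monotone but need not be internal. The soundness proof needs neither continuity nor monotonicity of the abstract function.

## 1 Introduction

A *hybrid system* combines discrete control with continuous motion. One way to verify it is to write the motion as a loop that advances time by an *infinitesimal* $\mathtt{dt}$, and then to analyze the loop as a program [11]. Kido, Chaudhuri and Hasuo [6] did this for *abstract interpretation* [2]. They name two main theorems: *soundness* [6, Thm. 4.3] and *termination* [6, Thm. 4.9].

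Their proofs go through logic. Orders, suprema, continuity and widening are encoded by eighteen auxiliary formulas over a superstructure. Standard facts of abstract interpretation, taken as known, are written as sentences and then transferred. For termination the transferred sentence quantifies over internal functions and hypersequences, and the bound on the number of steps must first be pulled out as a constant so that it stays finite.

Here we use only the description of a nonstandard element as a sequence of standard ones, its *sections*. For example, the sections of $\mathtt{dt}$ are $1,\frac12,\frac13,\dots$.

**Our Contribution.** We give short, self-contained proofs of both theorems.

The main change is in termination. We first run the iteration in the nonstandard domain, treated as an ordinary preorder. If it outlasts the uniform bound, finitely many relations between its values witness this. These relations all hold in one section, and there they contradict the bound. The iterated function is never carried between the standard and nonstandard worlds. So the argument needs no hypernaturals, and it applies to every monotone function, internal or not.

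For soundness we take the usual least fixed point in each section of the $*$-continuous concrete function. The abstract domain then enters through one line of inequalities.

As a complement, we identify the exact condition under which all monotone iterations from a given standard element terminate.

**Related Work.** The two theorems and the notion of uniform widening belong to [6], and we know of no other proofs of them. Reasoning by sections is due, in this setting, to Suenaga and Hasuo [11].

The ingredients of our proofs are classical. Soundness combines Kleene iteration with Park's fixed-point induction [10]. The closest result is that of Beauxis and Mimram [1, Prop. 11], who describe least fixed points in internal domains by iterating in each coordinate. The order-theoretic step in termination is the usual one for widenings [2]; Monniaux [9] isolates what it requires and organizes it by sequences of failed inclusion tests. Passing to one coordinate is the quantifier-free case of Łoś's theorem [7]. The link between ultrapowers and uniform bounds is familiar from algebra [3]. Our part is to apply that link to the finitely many computed values alone.

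**Organization.** §2 shows on a small example what has to be proved. §3 fixes the definitions, and §4 states the results. Their proofs are in Appendix B, where B.1 and B.2 treat the two main theorems. Appendix A checks that our definition of $*$-continuity covers the one in [6].

## 2 Leading Example: Bounding a Clock

Consider the following program from [6, Ex. 1.1]:
$$t:=0;\quad \mathtt{while}\ t\le 1\ \mathtt{do}\ t:=t+\mathtt{dt}.$$
Let an upper bound $u$ stand for the interval $[0,u]$. One pass through the loop is described by $F(u)=\min(u,1)+\mathtt{dt}$.

We widen with a set $T$ of *thresholds*: $u\nabla v$ is $u$ if $v\le u$, and otherwise the least threshold $\ge v$. Starting from $X_0=0$, the analyzer computes $X_{k+1}=X_k\nabla F(X_k)$ until $F(X_k)\le X_k$.

### 2.1 An Analysis That Stops

With $T=\{1,2,\infty\}$ the iterates are $0,1,2$. Since $F(2)=1+\mathtt{dt}\le2$, the analyzer stops with the invariant $0\le t\le 2$.

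### 2.2 An Analysis That Does Not

Now add the thresholds $\frac12,\frac13,\dots$. Over the reals $\nabla$ is still a widening, since $T$ contains no infinite strictly increasing sequence. However, for $0<v\le1$ the least threshold $\ge v$ is at most $2v$. By induction $X_k\le(2^{k+1}-2)\,\mathtt{dt}$. Every $X_k$ is thus infinitesimal, so $F(X_k)=X_k+\mathtt{dt}>X_k$ and the analyzer never stops.

The first $n$ failed tests involve only finitely many numbers. They therefore also fail for some real step size $\frac1{i+1}$. So divergence over the hyperreals produces arbitrarily long growth over the reals. In §2.1 this cannot happen, because a widened sequence changes at most three times. The general termination proof is the same observation.

## 3 Preliminaries

### 3.1 Abstract Interpretation

A *cpo* is a poset in which every ascending chain $a_0\sqsubseteq a_1\sqsubseteq\cdots$ has a supremum. A function on it is *continuous* if it preserves these suprema. Considering the chains $a,a',a',\dots$ shows that continuous functions are monotone.

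An element $p$ is a *prefixed point* of $F$ if $F(p)\sqsubseteq p$. We write $\mathrm{lfp}_bF$ for the least of the fixed points of $F$ above $b$. Functions are ordered pointwise.

**Definition 3.1 (uniform widening [6, Def. 4.7]).** Let $(L,\sqsubseteq)$ be a preorder and $\nabla\colon L\times L\to L$.

- $\nabla$ is *covering* if $x\sqsubseteq x\nabla z$ and $z\sqsubseteq x\nabla z$ for all $x,z$.
- $N\in\mathbb N$ is a *uniform bound at* $a\in L$ if, for every ascending chain $a=z_0\sqsubseteq z_1\sqsubseteq\cdots$, the sequence given by $y_0=a$ and $y_{k+1}=y_k\nabla z_{k+1}$ satisfies $y_j=y_{j+1}$ for some $j\le N$.

A *uniform widening* is a covering operator with a uniform bound at every element.

### 3.2 Nonstandard Analysis

Fix an ultrafilter on $\mathbb N$ that contains the cofinite sets. A statement holds for *almost every* $i$ if the indices at which it holds form a member of the ultrafilter. The ultrafilter axioms give two rules.

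- **(U1)** Finitely many statements that each hold for almost every $i$ hold together for almost every $i$, and so for at least one $i$.
- **(U2)** A statement that does not hold for almost every $i$ is false for almost every $i$.

The *ultrapower* ${}^*A$ of a set $A$ consists of the sequences $(a_i)$ in $A$, modulo equality for almost every $i$. This is the construction behind the $*$-transform in [6, App. A]. We write $[a_i]$ for the class of $(a_i)$. Once a representative is chosen, we call $a_i$ its $i$-th *section*. To specify a class it suffices to give almost all sections. The class of the constant sequence $a$ is the *standard* element ${}^*a$.

Relations and operations extend by sections:
$$[a_i]\sqsubseteq[c_i]\iff a_i\sqsubseteq c_i\text{ for almost every }i,$$
$$[a_i]\nabla[c_i]=[a_i\nabla c_i],\qquad {}^*\gamma([a_i])=[\gamma(a_i)].$$
We omit the stars on $\sqsubseteq$ and $\nabla$. It is immediate from these definitions and (U1) that preorders, partial orders, covering operators and monotone functions remain such when extended.

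**Definition 3.2 (internal, $*$-continuous).** Functions $F_i\colon A\to B$ induce a function $[F_i]\colon{}^*A\to{}^*B$, sending $[a_i]$ to $[F_i(a_i)]$. Functions of this form are *internal*. For a cpo $L$, a function ${}^*L\to{}^*L$ is *$*$-continuous* if it equals $[F_i]$ with every $F_i$ continuous.

## 4 Soundness and Termination in Ultrapowers

### 4.1 Soundness

The poset ${}^*L$ need not be a cpo, so we take suprema in the sections. This gives a fixed point that lies below every prefixed point above the starting element.

**Theorem 4.1 (soundness).** *Let $L$ be a cpo, let $F\colon{}^*L\to{}^*L$ be $*$-continuous, and let $b\in{}^*L$ satisfy $b\sqsubseteq F(b)$. Let $\overline L$ be a preorder, $\gamma\colon\overline L\to L$ a monotone function, and $\overline F\colon{}^*\overline L\to{}^*\overline L$ any function with $F\circ{}^*\gamma\sqsubseteq{}^*\gamma\circ\overline F$.*

*Then $\mathrm{lfp}_bF$ exists, and every prefixed point $\overline x$ of $\overline F$ with $b\sqsubseteq{}^*\gamma(\overline x)$ satisfies*
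$$\mathrm{lfp}_bF\sqsubseteq{}^*\gamma(\overline x).$$

This contains [6, Thm. 4.3], where $\overline F$ is also assumed to be $*$-continuous and monotone.

### 4.2 Termination

The analyzer searches for a prefixed point of $F\colon{}^*L\to{}^*L$ by the *iteration from $b$*:
$$X_0=b,\qquad X_{k+1}=\begin{cases}X_k&\text{if }F(X_k)\sqsubseteq X_k,\\ X_k\nabla F(X_k)&\text{otherwise}\end{cases}\qquad(k\in\mathbb N).$$
Here $L$ plays the role of the abstract domain.

**Theorem 4.2 (termination).** *Let $L$ be a preorder with a covering operator $\nabla$. Let $b=[b_i]\in{}^*L$, and let $N\in\mathbb N$ be a uniform bound at $b_i$ for almost every $i$. Let $F\colon{}^*L\to{}^*L$ be monotone, with $b\sqsubseteq F(b)$.*

*Then the iteration from $b$ is ascending and is constant from step $N$ on. Its limit $X_N$ is a prefixed point of $F$ above $b$.*

To obtain [6, Thm. 4.9], take a uniform widening, a standard element $b={}^*a$, and a uniform bound $N$ at $a$. The assumption made there that $F$ is internal is not needed.

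For soundness, in contrast, monotonicity of the concrete function is not enough. Let $L=\mathbb N\cup\{\infty\}$. Let $F$ add $1$ to finite numbers, subtract $1$ from infinite hypernaturals, and fix $\infty$. This $F$ is monotone and $\mathrm{lfp}_0F=\infty$, yet every infinite hypernatural is a prefixed point.

### 4.3 The Exact Condition for Termination

Nothing in this subsection is needed for the two theorems above. A *run of length $n$ from $a\in L$* consists of elements $z_0,\dots,z_n$ and $x_0,\dots,x_n$ of $L$ such that $z_0=x_0=a$ and
$$z_j\sqsubseteq z_{j+1},\qquad x_{j+1}=x_j\nabla z_{j+1},\qquad z_{j+1}\not\sqsubseteq x_j\qquad(0\le j<n).$$
The proof of Theorem 4.2 uses uniformity only to exclude long runs. This weaker property is also necessary.

**Proposition 4.3.** *Let $\nabla$ be a covering operator on a preorder $L$, and let $a\in L$. The following are equivalent.*

1. *The lengths of the runs from $a$ are bounded.*
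2. *For every monotone $F\colon{}^*L\to{}^*L$ with ${}^*a\sqsubseteq F({}^*a)$, the iteration from ${}^*a$ reaches a prefixed point in finitely many steps.*
3. *The same holds for all such $F$ that are internal.*

**Remark 4.4 (convex polyhedra).** The bound at the starting element has to be checked in applications. Thm. 4.8 of [6], a separate result, asserts that the standard polyhedral widening $\nabla_S$ [4] is uniform. With the definitions given there, this fails at degenerate polyhedra.

For nonempty $P_1$, the polyhedron $P_1\nabla_SP_2$ keeps the constraints of $P_1$ that hold on $P_2$. It also keeps those constraints of $P_2$ that can replace a constraint of $P_1$ without changing $P_1$ [6, Def. 3.5]. In $\mathbb R^3$, describe the origin $O$ by the six constraints $\pm x\ge0$, $\pm y\ge0$, $\pm z\ge0$. Describe $K_m$ by
$$z\ge2kx-k^2y\qquad(1\le k\le m).$$
Each of these constraints can replace $z\ge0$ in $O$, so $O\nabla_SK_m=K_m$. For $m\ge2$ we have $K_m\nabla_SK_{m-1}=K_{m-1}$, and the point $(m,1,m^2-\frac12)$ lies in $K_{m-1}\setminus K_m$. Hence $O,K_m,\dots,K_1$ gives a run of length $m$ for every $m$. So there is no uniform bound at $O$, and by Proposition 4.3 some monotone internal iteration from ${}^*O$ diverges.

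## 5 Conclusions and Future Work

Both main theorems of [6] follow from the ultrafilter axioms and a few lines of order theory. Soundness uses $*$-continuity of the concrete function to build a fixed point in each section. Termination uses monotonicity and a uniform bound, and inspects only one section of finitely many values.

The divergent function supplied by Proposition 4.3 is built for the purpose. We have not determined which bounds hold when the function must come from a program.

## A Further on $*$-Continuity

Following [8], Def. B.4 of [6] calls an internal $F$ $*$-continuous if it preserves suprema of internal ascending sequences ${}^*\mathbb N\to{}^*L$. That such an $F$ satisfies Definition 3.2 is an instance of Łoś's theorem [5, Chap. II]. We verify it directly, so that no lemma of [6] is needed.

**Lemma A.1.** *Let $L$ be a cpo. If $F=[F_i]\colon{}^*L\to{}^*L$ preserves suprema of internal ascending sequences, then $F_i$ is continuous for almost every $i$.*

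*Proof.* Let $s=[s_i]$ with $s_i\colon\mathbb N\to L$.

(i) *$[q_i]$ is an upper bound of $s$ iff $q_i$ is an upper bound of $s_i$ for almost every $i$.* "If" is immediate. If the right side fails, (U2) gives $n_i$ with $s_i(n_i)\not\sqsubseteq q_i$ for almost every $i$. Then $s([n_i])\not\sqsubseteq[q_i]$.

(ii) *$[p_i]$ is the supremum of $s$ iff $p_i$ is the supremum of $s_i$ for almost every $i$.* "If" follows from (i). Conversely, let $[p_i]$ be the supremum. By (i), almost every $p_i$ is an upper bound of $s_i$. If the right side fails, (U2) gives, for almost every $i$, an upper bound $q_i$ of $s_i$ with $p_i\not\sqsubseteq q_i$. By (i), $[q_i]$ is an upper bound of $s$ that is not above $[p_i]$, a contradiction.

Suppose the lemma fails. For almost every $i$, choose an ascending $s_i$ with supremum $p_i$ such that $F_i(p_i)$ is not the supremum of $F_i\circ s_i$. Then $s=[s_i]$ is internal and ascending. By (ii), its supremum is $[p_i]$, while $F([p_i])$ is not the supremum of $F\circ s$. This contradicts the hypothesis. ∎

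Replacing the remaining $F_i$ by the identity leaves $F$ unchanged.

## B Deferred Proofs

### B.1 Proof of Theorem 4.1

Write $F=[F_i]$ with every $F_i$ continuous, and $b=[b_i]$. For almost every $i$ we have $b_i\sqsubseteq F_i(b_i)$, so the elements $F_i^n(b_i)$ ascend. Let $m_i$ be their supremum. Then $b_i\sqsubseteq m_i$, and continuity gives $F_i(m_i)=\bigsqcup_nF_i^{n+1}(b_i)=m_i$. Thus $m=[m_i]$ is a fixed point of $F$ above $b$.

Let $p=[p_i]$ be any prefixed point above $b$. For almost every $i$ we have both $b_i\sqsubseteq p_i$ and $F_i(p_i)\sqsubseteq p_i$. For these $i$, induction gives $F_i^n(b_i)\sqsubseteq p_i$ for all $n$. Hence $m\sqsubseteq p$. In particular, $m=\mathrm{lfp}_bF$.

Finally, $p={}^*\gamma(\overline x)$ is such a point. It lies above $b$ by hypothesis, and
$$F({}^*\gamma(\overline x))\sqsubseteq{}^*\gamma(\overline F(\overline x))\sqsubseteq{}^*\gamma(\overline x).\qquad∎$$

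### B.2 Proof of Theorem 4.2

The iteration ascends because $\nabla$ is covering, and it is constant once it meets a prefixed point. So it suffices to show that $F(X_j)\sqsubseteq X_j$ for some $j\le N$. Suppose not.

*Step 1: pass to one section.* Put $Z_0=b$ and $Z_{j+1}=F(X_j)$. The $Z_j$ ascend, since $b\sqsubseteq F(b)$, the $X_j$ ascend, and $F$ is monotone. Therefore
$$Z_j\sqsubseteq Z_{j+1},\qquad X_{j+1}=X_j\nabla Z_{j+1},\qquad Z_{j+1}\not\sqsubseteq X_j\qquad(0\le j\le N).\tag{1}$$
Choose representatives of these finitely many elements, using $(b_i)$ for $X_0$ and $Z_0$. Each relation in (1) holds in almost every section; for $\not\sqsubseteq$ this is (U2). By (U1), there is one index $i$ at which all of them hold and $N$ is a uniform bound at $b_i$. Let $x_j,z_j\in L$ be the $i$-th sections of $X_j,Z_j$.

*Step 2: apply the bound.* Extend $b_i=z_0\sqsubseteq\dots\sqsubseteq z_{N+1}$ to an infinite chain by repeating its last term. Its widened sequence begins with $x_0,\dots,x_{N+1}$. So $x_j=x_{j+1}$ for some $j\le N$. By covering,
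$$z_{j+1}\sqsubseteq x_j\nabla z_{j+1}=x_{j+1}=x_j,$$
which contradicts the third relation of (1) in section $i$. ∎

### B.3 Proof of Proposition 4.3

(1)⇒(2). Suppose the iteration never meets a prefixed point. For every $N$, the relations (1) of B.2 hold with $b={}^*a$. By (U1) and (U2) they hold in one section, which is a run of length $N+1$ from $a$.

(2)⇒(3) is trivial.

(3)⇒(1). Suppose the lengths are unbounded. For each $i$, choose a run $(z_j,x_j)_{j\le i+1}$ from $a$, truncating a longer one if necessary. For $u\in L$, let $j(u)$ be the least $j\le i$ with $u\sqsubseteq x_j$, or $i$ if there is none. Define
$$F_i(u)=z_{j(u)+1}.$$
This function is monotone, because $j(u)$ is monotone in $u$ and the $z_j$ ascend.

For $k\le i$ we have $j(x_k)=k$. Otherwise $x_k\sqsubseteq x_l$ for some $l<k$, and covering gives $z_k\sqsubseteq x_k\sqsubseteq x_l\sqsubseteq x_{k-1}$, which a run forbids. Thus $F_i(x_k)=z_{k+1}\not\sqsubseteq x_k$ for all $k\le i$. In particular $a\sqsubseteq z_1=F_i(a)$.

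The function $F=[F_i]$ is internal and monotone, and ${}^*a\sqsubseteq F({}^*a)$. For each $k$, almost every $i$ satisfies $i\ge k$. By induction on $k$, the iterate $X_k$ has the element $x_k$ of the $i$-th run as its $i$-th section for almost every $i$, and $F(X_k)\not\sqsubseteq X_k$. So (3) fails. ∎
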